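# Internet Computing: Eventual Correctness by Counting Audits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In master-worker computing, a master hands tasks to untrusted workers and can seldom afford to check their answers. Christoforou, Fernández Anta, Georgiou and Mosteiro gave a mechanism that selects workers from a pool by reputation. Their main theorem concerns pools of altruistic and malicious workers in which some altruistic worker is always available. It says that, under Linear or Exponential reputation, the master almost surely ends up always obtaining the correct result and (given a positive learning rate and tolerance) auditing at the minimum rate. We prove this theorem with a deterministic count and one use of linearity of expectation. The proof has no limiting argument about reputations and does not use the availability of the other workers. Under the same hypotheses, it also bounds the expected number of rounds in which either goal is missed.

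**Keywords:** Volunteer computing, reputation, auditing, mistake bounds.

## 1 Introduction

Platforms such as BOINC [1] obtain computing power from machines they do not control. Such a machine may answer wrongly, or not at all. The master can protect itself by replicating a task and taking a vote [7], or by *auditing*, that is, solving the task itself. Audits are expensive, so the aim is *eventual correctness*: from some round on, every result is correct and audits are as rare as the system permits.

Christoforou et al. [3] pursued this aim for a fixed set of workers who always reply. They weighted the votes by reputation, one of their measures being adapted from Sonnek et al. [8]. In [4], Christoforou, Fernández Anta, Georgiou and Mosteiro let the master choose $n$ workers per round from a pool of $N$, and let workers be unavailable. Their main theorem [4, Theorem 3] is the subject of this paper. We know of no proof of it other than theirs.

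That proof examines the long-run fate of each worker. It separates the workers selected finitely often from those selected infinitely often. One almost-sure argument shows that, among the latter, every partially available worker misses a reply. A second shows that every malicious one is caught infinitely often. Together they give a round after which an always-available altruistic worker is selected and outweighs the cheaters. The proof ends there, and does not discuss the audit probability.

The same conclusion can be reached without asking who is selected in the long run. We look only at audited rounds in which the vote was not clearly right. In each of them, either a worker misses a reply for the first time, or a worker is caught for one of its first $K$ times, for a fixed $K$. So there are at most $N(K+1)$ such rounds, in every execution.

We keep three elementary facts used in [4]: a flawless worker has reputation 1, a missed reply is never fully forgiven, and a malicious worker caught often enough has little weight. Charging each error to a loss of weight is the mistake-bound method, as in Littlestone and Warmuth [6]. Inferring the total number of errors from the randomly checked ones is standard in label-efficient prediction [2, 5]. No result of these papers is assumed.

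*Our contributions.* We assume a positive learning rate and tolerance; Section 3 explains why this is needed.

- We prove the main theorem of [4], including its claim about the audit probability (Theorem 3 in Section 4). The only probabilistic step is the one-line Observation 1.
- Under the hypotheses of that theorem, the same proof bounds the expected number of rounds with a wrong result, no result, or excess audit probability. For fixed parameters of the mechanism, the bound is $O(Nn)$ with Linear reputation and $O(N\log 2n)$ with Exponential reputation.
- With the same tools we recover the companion theorem of [4] on Boinc reputation, for a minimum audit probability below 1 (Theorem 4 in Section 4).

## 2 Model

We recall the model of [4]. Payments are omitted, since they affect neither altruistic nor malicious workers.

***Master-Worker Framework.*** The pool has $N$ workers. In each round $r=1,2,\dots$ the master gives one task, which has a unique solution, to a set $W$ of $n<N$ workers. We write $R\subseteq W$ for those who reply in time, and $F\subseteq R$ for those whose reply is wrong.

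***Worker unavailability.*** A selected worker $j$ replies with probability $d_j>0$, independently of the other workers and of the past.

***Worker types.*** Every reply of an *altruistic* worker is correct, and every reply of a *malicious* worker is wrong. Wrong replies may all coincide. The types are hidden from the master.

***Auditing.*** After collecting the replies, the master tosses a fresh coin and audits with probability $p$. The value of $p$ varies over time within $[p_{\min},1]$, where $p_{\min}>0$. An audit gives the master the correct result, and the workers in $F$ are then said to be *caught*.

***Eventual Correctness.*** This property holds if, with probability 1, there is a round from which on the master always obtains the correct result and $p=p_{\min}$. The wording of [4] can also be read as asking that each late round succeed with conditional probability 1 given the past. The Appendix derives that version too.

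***Reputation.*** Suppose that worker $j$ has been selected $s_j$ times and has replied $t_j$ times. Suppose also that $a_j$ of its replies were audited and that it was caught $c_j$ times. Its *reputation* is

$$\rho_j=\frac{t_j+1}{s_j+1}\cdot w_j .$$

The first factor is the responsiveness reputation. The second is the truthfulness reputation, which we call the *weight*. It has one of three forms.

- **Linear:** $w_j=(a_j-c_j+1)/(a_j+1)$.
- **Exponential:** $w_j=\varepsilon^{c_j}$, for a fixed $\varepsilon\in(0,1)$.
- **Boinc:** $w_j=0$ if $\sigma_j<10$, and $w_j=1-1/\sigma_j$ otherwise. Here $\sigma_j$ counts the audited correct replies of $j$ since it was last caught, or since the start if it never was.

Both factors lie in $[0,1]$. For a set $Y$ of workers, let $w(Y)=\sum_{j\in Y}w_j$.

## 3 Reputation-based Mechanism

***Master's Algorithm.*** The mechanism of [4] has a *learning rate* $\alpha$ and a *tolerance* $\tau$.

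> **Algorithm 1.** Start with all counters at 0 and any $p\in[p_{\min},1]$. In each round:
>
> 1. Let $W$ consist of $n$ workers of highest reputation, with ties broken uniformly at random.
> 2. Send out the task, collect the replies, and update the counters $s_j,t_j$.
> 3. Audit with probability $p$.
> 4. If there is no audit, accept a value whose senders have the largest total weight. If $R=\emptyset$, there is no result.
> 5. If there is an audit, update the weights of the workers in $R$. Then, using the new weights, add $\alpha\,\bigl(w(F)/w(R)-\tau\bigr)$ to $p$, or add $\alpha$ if $w(R)=0$. Truncate $p$ to $[p_{\min},1]$.

We assume $\alpha,\tau>0$. This is implicit in [4]: if either is zero then $p$ never decreases, so it cannot reach $p_{\min}$ from above.

## 4 Analysis

Weights and $p$ refer to the start of a round unless we say otherwise. Let

$$\theta=\tfrac12\min\{1,\tau\},\qquad L=\lceil 1/(\alpha\theta)\rceil .$$

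A round is *contested* if $w(F)\ge\theta\,w(R)$. In particular, a round without replies is contested. A round is *bad* if it is contested or has $p>p_{\min}$. Both properties are settled before the round's audit coin is tossed.

The first observation lets us disregard all unaudited rounds.

**Observation 1.** *Suppose that some rounds are marked, each mark being determined before that round's audit coin is tossed. If no execution audits more than $C$ marked rounds, then the expected number of marked rounds is at most $C/p_{\min}$.*

*Proof.* $\;p_{\min}\sum_r\Pr[r\text{ is marked}]\le\sum_r\Pr[r\text{ is marked and audited}]\le C$. ∎

The second says that uncontested rounds serve both goals of the master.

**Observation 2.** *In an uncontested round the master obtains the correct result. If it audits, the new audit probability is at most $\max\{p_{\min},\,p-\alpha\theta\}$.*

*Proof.* Since $\theta\le1/2$, the correct replies carry more than half of $w(R)$, so they win the vote. An audit raises no weight in $F$ and lowers none in $R\setminus F$. Hence $w(F)<\theta\,w(R)$ also holds for the new weights, and Step 5 adds at most $\alpha(\theta-\tau)\le-\alpha\theta$ to $p$. ∎

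Eventual correctness therefore follows once the expected number of bad rounds is finite.

A malicious worker caught $c$ times has weight $1/(c+1)$ under Linear and $\varepsilon^c$ under Exponential. Let $K$ be the least $c$ for which this weight is below $\theta/n$, and let $B=N(K+1)$.

**Theorem 3.** *Let every worker be altruistic or malicious, and let some altruistic worker $i$ have $d_i=1$. Then Algorithm 1, with $\alpha,\tau>0$ and Linear or Exponential reputation, is eventually correct. Moreover, the expected number of bad rounds is at most $(B+1)(L+1)/p_{\min}$.*

*Proof.* In each round, call one selected worker of highest reputation the *leader*. Worker $i$ always has reputation 1. Hence the leader has reputation 1, and so weight 1. Consider an audited contested round.

- *The leader does not reply.* Then its responsiveness stays below 1 forever, and it never leads again. This happens in at most $N$ rounds.
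- *The leader replies.* Then $w(F)\ge\theta\,w(R)\ge\theta$, so some worker in $F$ has weight at least $\theta/n$. That worker has been caught fewer than $K$ times, and it is caught now. This happens in at most $NK$ rounds.

Thus every execution has at most $B$ audited contested rounds.

These rounds cut the sequence of the other audited rounds into at most $B+1$ runs. Only audits change $p$. By Observation 2, after the first $L$ audits of a run we have $p=p_{\min}$ for the rest of that run. Hence at most $B+(B+1)L$ bad rounds are audited. Apply Observation 1 with the bad rounds marked. ∎

The type of the leader plays no part: even a malicious leader ensures $w(R)\ge1$ by replying. This is why we never need to show that a good worker is selected.

Explicitly, $K=\lfloor n/\theta\rfloor$ for Linear and $K=\lfloor\log_{1/\varepsilon}(n/\theta)\rfloor+1$ for Exponential. This gives the bounds stated in the introduction.

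Under Boinc all reputations start at 0, and a further condition is needed. The two observations also yield this result, which is [4, Theorem 4]. The construction for the "only if" part is the one in [4].

**Theorem 4.** *Take a pool as in Theorem 3, and let $\alpha,\tau>0$ and $p_{\min}<1$. Algorithm 1 with Boinc reputation is eventually correct if and only if fewer than $n$ altruistic workers have $d_j<1$.*

*Proof.* Call a worker *trusted* if its weight, or equivalently its reputation, is positive. Malicious workers are never trusted. An altruistic worker becomes trusted, permanently, at its tenth audited reply.

Suppose that fewer than $n$ altruistic workers have $d_j<1$. Call a round *early* if no worker with $d_j=1$ is yet trusted. In an early round fewer than $n$ workers are trusted, so the tie-breaking selects $i$ with probability at least $1/N$. At most 10 early rounds that select $i$ are audited. By Observation 1, the expected number of early rounds that select $i$ is at most $10/p_{\min}$. Hence the expected number of early rounds is at most $10N/p_{\min}$.

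Every later round selects a trusted worker with $d_j=1$. Otherwise such a worker would be left out, and all $n$ selected workers would be trusted, hence altruistic, with $d_j<1$. So later rounds have $w(R)>0=w(F)$ and are uncontested. By Observation 2, at most $L$ of them are both bad and audited. By Observation 1, the expected total number of bad rounds is at most $(10N+L)/p_{\min}$.

Conversely, let $S$ be a set of $n$ altruistic workers with $d_j<1$. With positive probability, each of the first ten rounds has $W=R=S$ and is audited. Then $S$ is exactly the set of trusted workers, and it is selected forever. Each later round has $R=\emptyset$ independently with probability $\prod_{j\in S}(1-d_j)>0$, so almost surely infinitely many do. Such a round either is unaudited and yields no result, or is audited and leaves $p>p_{\min}$. So eventual correctness fails. ∎

***Discussion.*** The proof of Theorem 3 uses less than the model provides, in three respects.

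First, it never mentions $d_j$ for $j\ne i$. The theorem and its bound therefore hold when an adversary, who sees the past but not the coming audit coins, decides when those workers reply.

Second, under Exponential reputation *any* worker caught $K$ times has weight below $\theta/n$. In that case the adversary may also decide which of those workers' replies are wrong. This covers pools that contain the rational workers of [4], provided that worker $i$ is present.

Third, the count of contested rounds uses nothing about $p$ except $p\ge p_{\min}$. Take $\theta=1/2$, with the corresponding $K$, and mark the contested rounds. The expected number of wrong or missing results is then at most $N(K+1)/p_{\min}$, even if $\alpha$ or $\tau$ is zero.

## References

1. D. P. Anderson. BOINC: A system for public-resource computing and storage. In *GRID*, 2004.
2. N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. In *COLT*, 2004.
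3. E. Christoforou, A. Fernández Anta, C. Georgiou, M. A. Mosteiro, A. Sánchez. Reputation-based mechanisms for evolutionary master-worker computing. In *OPODIS*, LNCS 8304, pp. 98–113, 2013. See also arXiv:1307.2783.
4. E. Christoforou, A. Fernández Anta, C. Georgiou, M. A. Mosteiro. Internet computing: Using reputation to select workers from a pool. arXiv:1603.04394, 2016.
5. D. Helmbold, S. Panizza. Some label efficient learning results. In *COLT*, pp. 218–230, 1997.
6. N. Littlestone, M. K. Warmuth. The weighted majority algorithm. *Information and Computation* 108(2), 1994.
7. L. F. G. Sarmenta. Sabotage-tolerance mechanisms for volunteer computing systems. *Future Generation Computer Systems* 18(4), 2002.
8. J. Sonnek, A. Chandra, J. Weissman. Adaptive reputation-based scheduling on unreliable distributed infrastructures. *IEEE Transactions on Parallel and Distributed Systems* 18(11), 2007.

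## Appendix

### A Omitted Proofs

**The conditional reading of eventual correctness.** Work in the model of Section 2, and let $b_r$ be the probability that round $r$ is bad, given rounds $1,\dots,r-1$. Suppose that the expected number of bad rounds is finite, as in Theorem 3 and the "if" part of Theorem 4. We show that almost surely $b_r=0$ for all large $r$.

Given the past, whether round $r$ is bad depends only on the pair $(W,R)$. Let $\delta$ be the least nonzero number among all $d_j$ and $1-d_j$. Every possible pair has conditional probability at least $q=\delta^n/\binom Nn$, so either $b_r=0$ or $b_r\ge q$. Therefore

$$q\sum_r\Pr[b_r>0]\;\le\;\sum_r\mathbb E[b_r]\;=\;\sum_r\Pr[r\text{ is bad}]\;<\;\infty .$$

The number of rounds with $b_r>0$ thus has finite expectation, and so it is almost surely finite. ∎

Under either reading, the round from which the guarantee holds must be allowed to be random. If initially $p_{\min}<p<1$, then for every $r$ there is a positive probability that the first $r$ rounds are unaudited and leave $p$ unchanged.
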